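\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb E}
\newcommand{\real}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\q}{\mathbf q}
\newcommand{\s}{\mathbf s}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bphi}{\bm\phi}
\newcommand{\ED}{\mathrm{ED}}
\renewcommand{\Re}{\operatorname{Re}}
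\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries The Price of Biased Compression in Exact Diffusion:\\
Matching Bounds for Linear Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained by redesigning the error feedback in compressed
exact diffusion. For $N$ agents, spectral gap $\Delta$ and $\delta$-contractive
compressors, Alghunaim and Yuan obtain transient times
$\cO(N^3/(\delta^4\Delta^4))$ (nonconvex) and
$\widetilde\cO(N/(\delta^2\Delta^2))$ (Polyak--\L{}ojasiewicz) for their method
CED-EF. We consider all linear time-invariant methods, with any finite memory and
one update rule shared by the agents, that send one compressed vector per
iteration and reduce to exact diffusion when compression is switched off. On
networks with a dense enough spectrum, such as long rings, every such method
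diverges for some contractive compressor unless its consensus parameter is
$\cO(\delta^2)$. We construct a feedback filter of logarithmic order that attains
this limit. For $\delta\le1/2$, small $\Delta$ and $N\gtrsim1/\delta$, the best
worst-case transient times in the class, measured at the local iterates, are
therefore $\Theta(N^3/(\delta^4\Delta^2))$ and
$\widetilde\Theta(N/(\delta^2\Delta))$. For the existing members of the class
(LEAD, CEDAS, COLD, and CED-EF with unit mixing weights) and $\Delta\le1/12$, we
find a sharp threshold: every tuning can diverge if $\delta<3/4$, and linear
speedup is attainable if $\delta>3/4$. The lower bounds extend to any fixed ratio
$\beta/\theta\le1$ of the mixing weights of CED-EF. They do not cover the tuning
of Alghunaim and Yuan, in which this ratio vanishes with $\delta$.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}
A network of $N$ agents seeks to solve
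\begin{equation}\label{problem}
\min_{x\in\real^n} f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),
\qquad f_i(x)\triangleq\Ex[F_i(x;\xi_i)].
\end{equation}
In one iteration, agent $i$ draws a stochastic gradient of $f_i$ and sends one
compressed vector to its neighbors. The compressor may be biased. It is only known
to have relative mean-square error at most $1-\delta$. A method has \emph{linear
speedup} if it eventually matches the rate of centralized SGD with $N$ samples per
step. The number of iterations needed for this is its \emph{transient time}.

Exact diffusion (ED) \cite{ed}, or NIDS \cite{nids}, solves \eqref{problem} with
one message per iteration and no uniform bound on data heterogeneity. Alghunaim and
Yuan \cite{cedef} combined it with error feedback and proved linear speedup for
every $\delta>0$. Their method, CED-EF, has a primal weight $\beta$ and a dual
weight $\theta$. It is a compressed form of ED when $\beta=\theta=1$. Under heavy
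compression, however, their theorems require $\beta/\theta=\cO(\delta)$. Their
experiments also show that CEDAS \cite{cedas}, which does reduce to ED, performs
almost as well under a biased compressor, although its main analysis assumes
unbiasedness.

These observations suggest two ways to improve on \cite{cedef}. One is to extend
its guarantees to $\beta=\theta$ or to CEDAS. The other is to keep ED and reduce
the powers of $1/\delta$ through a better error-feedback mechanism. We show that
the first fails for $\delta<3/4$, and that the second fails for all linear
time-invariant mechanisms. The powers of the spectral gap, in contrast, can be
halved.

\subsection{Related work}
Without compression, ED has transient time $\cO(N^3/\Delta^2)$ on nonconvex
problems \cite{unified} and $\widetilde\cO(N/\Delta)$ on strongly convex ones
\cite{edas,removing}. LEAD \cite{lead}, COLD \cite{cold} and CEDAS \cite{cedas}
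compress the difference between the ED message and a stored copy of it. Their main
analyses concern unbiased compressors. Theorem~3 of \cite{cold} allows bias for
strongly convex local costs when $4\sqrt{1-\delta}<\delta$, that is, for $\delta$
above about $0.944$. MoTEF \cite{motef} allows every $\delta$ and sends two
vectors. The closest work is \cite{cedef}, from which we take the setting, the
algorithmic template, and the descent argument for a virtual centroid.

Divergence under biased compression without error feedback was shown in
\cite{biased}. Tight rates for particular error-feedback methods with a server are
given in \cite{tightef}. Algorithm-specific lower bounds are known for
uncompressed decentralized SGD \cite{removing} and gradient tracking \cite{gt}. The
oracle bounds of \cite{neolithic} concern server-based methods that may spend many
rounds and samples on one update, and such methods have shorter transient times.
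Our lower bounds are of an intermediate kind. We fix the uncompressed recursion and
allow any linear mechanism for compressing it.

Several of our tools are classical. We treat algorithms as feedback systems, as in
\cite{iqc,canonical}. Destabilizing a loop by a complex gain is the usual argument
for necessity in the small-gain theorem \cite{robust}. The last step of
Lemma~\ref{lem:barrier} adapts the harmonic-function proof of Kolmogorov's
weak-type inequality \cite{katznelson}. Filtering past quantization errors is the
principle of sigma-delta modulation \cite{sigmadelta}, and a two-step error history
was used for optimization in \cite{ecx}.

\subsection{Contributions}
Below, $\gamma$ is the consensus parameter, so that ED runs with the matrix
$(1-\gamma)I+\gamma W$. The class of \emph{linear implementations} is given in
Definition~\ref{def:class}.
\begin{enumerate}
\item \textbf{Stability barrier.} Let $\delta\le1/2$. On networks with a dense
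enough spectrum, every linear implementation of ED with $\gamma>(300\delta)^2$
diverges for some $\delta$-contractive compressor. This holds for all memory sizes
and gradient stepsizes.

\item \textbf{A filter that attains the barrier.} We give a linear implementation
with $\cO(\log(2/\delta))$ stored vectors that has linear speedup with
$\gamma\asymp\delta^2$. It works for every contractive compressor and every network
satisfying Assumption~\ref{as:net}.

\item \textbf{Optimal transient times.} For $\delta\le1/2$, $\Delta\le1/1024$ and
$N\gtrsim1/\delta$, the optimal worst-case transient times of linear
implementations of ED are $\Theta(N^3/(\delta^4\Delta^2))$ in the nonconvex case
and $\widetilde\Theta(N/(\delta^2\Delta))$ under the Polyak--\L{}ojasiewicz (P\L)
condition. The error is measured at the local iterates.

\item \textbf{A sharp threshold for existing methods.} On networks with
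$\Delta\le1/12$, LEAD, CEDAS, COLD and CED-EF with $\beta=\theta=1$ can be tuned to
tolerate all $\delta$-contractive compressors if $\delta>3/4$. They cannot if
$\delta<3/4$.
\end{enumerate}

\section{Algorithms}

\subsection{Network combination matrix}
The agents combine messages with a symmetric doubly stochastic matrix $W=[w_{ij}]$.
We write $W_\gamma=(1-\gamma)I+\gamma W$ with $0<\gamma\le1$, and
$\Delta=1-\lambda_2(W)$. Bold symbols stack the vectors of all agents, and $W$ acts
on the agent index. We translate the common starting point to the origin, so all
stored variables start at zero. For a stepsize $\alpha>0$, put
\[
a_i^k\triangleq-\alpha\nabla F_i(x_i^k;\xi_i^k).
\]

\subsection{CED-EF and linear implementations}
In network form, CED-EF \cite{cedef} with leakage $\eta\in(0,1]$ is
\begin{subequations}\label{cedef}
\begin{gather}
\s^k=\x^k-\bphi^k-\y^k+\ba^k,\qquad
\q^k=\cC(\s^k+\eta\be^k),\qquad
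\be^{k+1}=\be^k+\s^k-\q^k,\\
\bphi^{k+1}=\bphi^k+\beta\q^k,\qquad
\y^{k+1}=\y^k+\gamma(I-W)(\bphi^k+\theta\q^k),\qquad
\x^{k+1}=W_\gamma\bphi^{k+1}.
\end{gather}
\end{subequations}
Only $\q^k$ is sent, since each agent can update its block of $W\bphi^k$ from the
messages it receives. When $\cC$ is the identity, $\be^k=0$ and $\q^k=\s^k$. We
call the resulting recursion $\ED(\beta,\theta,\gamma)$. Exact diffusion with matrix
$W_\gamma$ is $\ED(1,1,\gamma)$.

With a constant stepsize, and up to initialization and a rescaling of parameters,
LEAD and CEDAS are the recursion
\begin{equation}\label{cedas}
\begin{aligned}
\q^k&=\cC(\x^k-\bphi^k-\y^k+\ba^k),&
\bphi^{k+1}&=\bphi^k+\eta\q^k,\\
\y^{k+1}&=\y^k+\gamma(I-W)(\bphi^k+\q^k),&
\x^{k+1}&=\x^k+\ba^k-\y^{k+1}.
\end{aligned}
\end{equation}
COLD is the case $\eta=1$.

\begin{definition}[Linear implementation]\label{def:class}
Let each agent store a finite list $u_i^k$ of vectors in $\real^n$, with $u_i^0=0$,
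and run
\begin{equation}\label{class}
\begin{gathered}
x_i^k=\mathsf c_0^{\mathsf T}u_i^k,\qquad
v_i^k=\mathsf c_1^{\mathsf T}u_i^k+\mathsf c_2a_i^k,\qquad
q_i^k=\cC_i(v_i^k),\\
u_i^{k+1}=\mathsf Au_i^k+\mathsf b_0a_i^k+\mathsf b_1q_i^k
+\mathsf b_2\sum_jw_{ij}q_j^k .
\end{gathered}
\end{equation}
The real coefficients act on the list index and are shared by all agents. They may
depend on $N$, $W$ and $\delta$, but not on $k$, $\alpha$ or the horizon. We call
\eqref{class} a \emph{linear implementation} of $\ED(\beta,\theta,\gamma)$ on $W$
if, with identity compressors, it maps every input sequence $(\ba^k)$ to the same
sequence $(\x^k)$ as $\ED(\beta,\theta,\gamma)$.
\end{definition}

The class contains \eqref{cedef} and \eqref{cedas}. It also allows linear
predictors, error buffers and receiver-side filters of any order, and rescaling of
the compressor input and output.

\subsection{Filtered error feedback}
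Let $H$ be a real rational function with $H(0)=1$, and expand
$(1-z)H(z)=1+\sum_{j\ge1}U_jz^j$. Our method is
\begin{subequations}\label{filtered}
\begin{gather}
\bv^k=\x^k-\bphi^k-\y^k+\ba^k+\sum_{j=1}^kU_j\br^{k-j},\qquad
\q^k=\cC(\bv^k),\qquad \br^k=\q^k-\bv^k,\\
\bphi^{k+1}=\bphi^k+\q^k,\qquad
\y^{k+1}=\y^k+\gamma(I-W)\bphi^{k+1},\qquad
\x^{k+1}=W_\gamma\bphi^{k+1}.
\end{gather}
\end{subequations}
If $H$ has degree $m$, the sum is computed locally by a recursion with at most
$m+1$ stored vectors. Hence \eqref{filtered} is a linear implementation of
$\ED(1,1,\gamma)$. The choice $H(z)=1/(1-(1-\eta)z)$ recovers CED-EF with
$\beta=\theta=1$. The filter we construct instead has $H(1)=-1/2$, which reverses
the sign of the slowly varying part of the error.

\section{Convergence results}

\subsection{Main assumptions}
We work under the hypotheses of \cite{cedef}.

\begin{assumption}[Weight matrix]\label{as:net}
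$W$ is symmetric, doubly stochastic, entrywise nonnegative and primitive.
\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
Every $\nabla f_i$ is $L$-Lipschitz and $f^\star=\inf f$ is finite. Moreover,
$\|\nabla f\|^2\ge2\mu(f-f^\star)$ for some $\mu\in[0,L]$. The value $\mu=0$ gives
the general nonconvex case, and $\mu>0$ is the P\L\ condition.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Given the past, the stochastic gradients are unbiased, independent across agents,
and have variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Compression]\label{as:comp}
$\Ex\|\cC_i(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$, with fresh randomness in
each iteration.
\end{assumption}

Let $\varsigma_0^2=\frac1N\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$. The virtual
centroid of \cite{cedef} is specific to CED-EF, so we measure the error at the
points the agents hold:
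\begin{equation}\label{metric}
\cR_K\triangleq\frac1{NK}\sum_{k=K}^{2K-1}\sum_{i=1}^N\Ex\|\nabla f(x_i^k)\|^2 .
\end{equation}
To define transient times, fix $W$, $\delta$ and a method. Let $\cR_K^{\rm nc}$ be
the infimum over $\alpha>0$ of the supremum of $\cR_K$ over all dimensions, costs,
oracles and $\delta$-contractive compressors with $L=\sigma=1$,
$f(0)-f^\star\le1$ and $\varsigma_0\le1$. Define $\cR_K^{\rm pl}$ in the same way
with the added requirement $\mu=1/2$. Fix a sufficiently large absolute constant
$C_0$. Then $K_{\rm tr}^{\rm nc}$ and $K_{\rm tr}^{\rm pl}$ are the least integers
from which on, respectively,
\begin{equation}\label{bench}
\cR_K^{\rm nc}\le\frac{C_0}{\sqrt{NK}},\qquad
\cR_K^{\rm pl}\le\frac{C_0\ln(NK)}{NK}.
\end{equation}
They are infinite if no such integer exists. Our lower bounds hold for every $C_0$.
We say that a run \emph{diverges} if
$\limsup_k(\Ex\|\x^k-\one\otimes\bar x^k\|)^{1/k}>1$, where $\bar x^k$ is the
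network average.

\subsection{Lower bounds}
Put $b=\beta/\theta$ and $I_b=[b/1024,\,b/256]$.

\begin{theorem}[Stability barrier]\label{thm:barrier}
Let $\delta\le1/2$, $0<b\le1$ and $\theta\gamma\le1$. Let $W$ satisfy
Assumption~\ref{as:net}. Suppose that $I-W$ has two distinct eigenvalues in
$[1/2,2)$, and that each point of $I_b$ is within $\delta/100$ of two distinct
eigenvalues. If
\begin{equation}\label{toolarge}
\beta^2\gamma/\theta>(300\delta)^2,
\end{equation}
then for every linear implementation of $\ED(\beta,\theta,\gamma)$ on $W$ there are
linear costs with sum zero and a deterministic linear $\delta$-contractive
compressor on $\real^2$ for which the method, run with exact gradients, diverges
for every $\alpha>0$.
\end{theorem}

The spectral hypothesis holds for the ring and the line with edge weights $1/3$
once $N\ge420/\delta$, since their consecutive eigenvalues differ by at most
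$4\pi/(3N)$. We have not optimized the constants.

\begin{theorem}[Transient time]\label{thm:lower}
There are $c,N_0>0$, depending only on $C_0$, with the following property. Let
$\delta\le1/2$, $0<b\le1$, $0<\Delta\le b/1024$ and $N\ge\max\{N_0,24/\delta\}$.
Then some $W$ satisfying Assumption~\ref{as:net} has spectral gap $\Delta$, and on
this $W$ every linear implementation of every $\ED(\beta,\theta,\gamma)$ with
$\beta/\theta=b$ and $\theta\gamma\le1$ has
\[
K_{\rm tr}^{\rm nc}\ge c\,\frac{b^4N^3}{\delta^4\Delta^2},\qquad
K_{\rm tr}^{\rm pl}\ge c\,\frac{b^2N}{\delta^2\Delta}.
\]
The hard instances have convex local costs of degree at most two and a strongly
convex average.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\begin{remark}[Origin of the square]
Each disagreement mode of ED is a lightly damped oscillator. For an eigenvalue
$\nu$ of $I-W$, its frequency is about $\sqrt{\gamma\nu}$ and its decay rate is of
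order $\gamma\nu$. The feedback must suppress the compression error at all these
frequencies, which fill a band of width about $\sqrt\gamma$. The proof shows that a
causal linear mechanism can do so only on a band of width $\cO(\delta)$.
\end{remark}

\subsection{Matching nonconvex and P\L\ results}

\begin{theorem}[Convergence with a filter]\label{thm:upper}
There is an absolute constant $c>0$ with the following property. For each
$\delta\in(0,1)$ there is a filter $H$ of degree $\cO(\log(2/\delta))$, depending
only on $\delta$, such that under Assumptions~\ref{as:net}--\ref{as:comp}, method
\eqref{filtered} with $\gamma\le c\delta^2$ and $\alpha\le c\gamma\Delta/L$
satisfies
\begin{equation}\label{rate}
\cR_K\lesssim\frac{F_0}{\alpha K}\,e^{-\alpha\mu K/2}
+\frac{\alpha L\sigma^2}{N}+\frac{\alpha^2L^2\sigma^2}{\gamma\Delta},
\qquad F_0\triangleq f(0)-f^\star+\frac{\varsigma_0^2}{L},
\end{equation}
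for all $K\ge1$. The hidden constant is absolute.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. The proof gives the
same bound for the squared gradient at the virtual centroid. Choosing the stepsize
as in Appendix~\ref{app:step} and combining with Theorem~\ref{thm:lower} for $b=1$
gives our main conclusion.

\begin{corollary}[Optimal transient times]\label{cor}
With $\gamma=c\delta^2$, the method of Theorem~\ref{thm:upper} has
\[
K_{\rm tr}^{\rm nc}=\cO\Big(\frac{N^3}{\delta^4\Delta^2}\Big),\qquad
K_{\rm tr}^{\rm pl}=\cO\Big(\frac{N}{\delta^2\Delta}\ln\frac{2N}{\delta\Delta}\Big)
\]
on every $W$ satisfying Assumption~\ref{as:net}. Let $\delta\le1/2$,
$\Delta\le1/1024$ and $N\ge\max\{N_0,24/\delta\}$. In the worst case over networks
with gap $\Delta$, no linear implementation of exact diffusion improves the first
bound by more than a constant factor, or the second by more than a logarithmic
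factor.
\end{corollary}

\begin{table}[t]
\centering
\caption{Dominant transient times, without logarithms and problem constants. The
first three rows are as reported in \cite{cedef}, each in the error measure of its
own paper. The CEDAS row concerns unbiased compressors with relative variance $C$,
and its second entry assumes strong convexity.}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
Method & Nonconvex & P\L & Comments\\
\midrule
MoTEF \cite{motef} & $N^3/(\delta^4\Delta^{10})$ & $N/(\delta^2\Delta^5)$ & two messages\\
CEDAS \cite{cedas} & $N^3C^6/\Delta^4$ & $NC^3/\Delta^2$ & unbiased compression\\
CED-EF \cite{cedef} & $N^3/(\delta^4\Delta^4)$ & $N/(\delta^2\Delta^2)$ & $\beta/\theta=\cO(\delta)$\\
\midrule
Method \eqref{filtered} & $N^3/(\delta^4\Delta^2)$ & $N/(\delta^2\Delta)$ & reduces to ED\\
Theorem~\ref{thm:lower} (lower bound) & $N^3/(\delta^4\Delta^2)$ & $N/(\delta^2\Delta)$ & linear implementations of ED\\
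\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
Table~\ref{tab} compares these bounds with earlier ones. Theorem~\ref{thm:lower}
keeps the exponents $\delta^{-4}$ and $\delta^{-2}$ for every fixed ratio
$\beta/\theta\le1$. Within this family, better exponents therefore require
$\beta/\theta\to0$, whatever linear feedback is used. The tuning in \cite{cedef}
does have $\beta/\theta\to0$, and we do not claim that its analysis is tight. The
lower bounds concern the local iterates and the worst compressor allowed by
Assumption~\ref{as:comp}. They do not settle the behavior of the network average or
of a particular compressor such as Top-$k$.
\end{remark}

\subsection{A sharp threshold for existing methods}

\begin{theorem}[Threshold $3/4$]\label{thm:threshold}
Consider \eqref{cedef} with $\beta=\theta=1$, or \eqref{cedas}, on a network
satisfying Assumption~\ref{as:net}.
\begin{enumerate}[label=(\alph*)]
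\item Let $\delta<3/4$ and $\Delta\le1/12$. For all $\gamma,\eta\in(0,1]$, there are
linear costs with sum zero and a deterministic linear $\delta$-contractive
compressor on $\real^2$ for which the method diverges for every $\alpha>0$.
\item Let $\eta=1$ and $\Delta\le1/12$. Let the compressor keep $\delta n<n/2$
uniformly random coordinates, without rescaling. There are linear costs with sum
zero for which the method diverges for all $\gamma\in(0,1]$ and $\alpha>0$.
\item Let $3/4<\delta<1$ and $\eta=1$. Under
Assumptions~\ref{as:net}--\ref{as:comp}, bound \eqref{rate} holds whenever
$\gamma\le c_\delta$ and $\alpha\le c_\delta\gamma\Delta/L$. Here $c_\delta>0$ and
the hidden constant depend only on $\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. It shows that the error buffer in
\eqref{cedef} and the stored copy in \eqref{cedas} create the same feedback loop.
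So the error buffer alone does not explain why CED-EF tolerates strongly biased
compressors. The theorem does not conflict with the experiments in \cite{cedef},
which use different costs and compressors.

\appendix

\section{Analysis preliminaries}\label{app:prelim}
A \emph{mode} is the projection of the stacked variables on a real unit eigenvector
of $I-W$. We denote its eigenvalue by $\nu$ and drop the bold type. We identify a
sequence with its generating function, $x(z)=\sum_kx^kz^k$, and write
\[
p=1-z,\qquad \ell=\theta\gamma\nu,\qquad D_\nu=p^2+\ell z(b+p).
\]
In one mode, \eqref{cedef} gives $p\phi=\beta zq$, $py=\gamma\nu z(\phi+\theta q)$
and $s=a-\gamma\nu\phi-y$. Using $p+z=1$, we obtain
\begin{equation}\label{modal}
s=a-\frac{\ell z(b+p)}{p^2}\,q,\qquad x=\frac{\beta(1-\gamma\nu)z}{p}\,q .
\end{equation}
Setting $q=s$ shows that $\ED(\beta,\theta,\gamma)$ is the map
\begin{equation}\label{edtf}
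x=\frac{\beta(1-\gamma\nu)zp}{D_\nu}\,a .
\end{equation}

\begin{lemma}[Impulse response]\label{lem:impulse}
Let $0<\ell\le b/2\le1/2$ and $p/D_\nu=\sum_kh_kz^k$. Then $h_k^2\le2(1-\ell)^k$,
and $\sum_{k<K}h_k^2\ge1/(4\ell)$ for $K\ge3/\ell$.
\end{lemma}
\begin{proof}
We have $D_\nu=1-a_1z-a_2z^2$ with $a_1=2-\ell(1+b)$ and $a_2=\ell-1$. The
characteristic roots are $\sqrt{1-\ell}\,e^{\pm\mathrm i\varphi}$, where
\[
(1-\ell)\sin^2\varphi=\ell b-\ell^2(1+b)^2/4\ge\ell^2 .
\]
Since $h_0=1$ and $h_1=a_1-1$, we get
$h_k=(1-\ell)^{k/2}(\cos k\varphi+B\sin k\varphi)$ with
$B\sqrt{1-\ell}\sin\varphi=-\ell(1+b)/2$. So $|B|\le1$, which proves the first
claim. The Yule--Walker equations for a stable second-order recursion give
\[
\sum_{k\ge0}h_k^2=\frac{2}{(1+a_2)(1+a_1-a_2)}
=\frac2{\ell(4-\ell(2+b))}\ge\frac1{2\ell}.
\]
The terms with $k\ge3/\ell$ contribute at most $2e^{-3}/\ell<1/(4\ell)$.
\end{proof}

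We identify $\real^2$ with $\mathbb C$. The map $v\mapsto\chi v$ is a
$\delta$-contractive compressor whenever $|1-\chi|^2\le1-\delta$. The next lemma
shows that a single function $U$, common to all modes, governs how an
implementation reacts to these compressors.

\begin{lemma}[Common factor]\label{lem:factor}
Consider a linear implementation of $\ED(\beta,\theta,\gamma)$ on a matrix $W$ with
at least three distinct eigenvalues. There is a rational function $U$ with
$U(0)=1$ such that $X_\nu\triangleq Up^2/D_\nu$ has the following property for all
eigenvalues $\nu$ except at most one. If
\begin{equation}\label{gain}
\sup_{|z|<1}|1-X_\nu(z)|>(1-\delta)^{-1/2},
\end{equation}
then for some $\delta$-contractive compressor $v\mapsto\chi v$, used by all agents,
the response of mode $\nu$ to the input $a^k\equiv1$ satisfies
$\limsup_k|x^k|^{1/k}>1$.
\end{lemma}
\begin{proof}
In mode $\nu$, \eqref{class} gives
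$u=z(I-z\mathsf A)^{-1}[\mathsf b_0a+(\mathsf b_1+(1-\nu)\mathsf b_2)q]$. Hence
\[
v=P_0a+(P_1+\nu P_2)q,\qquad x=R_0a+(R_1+\nu R_2)q .
\]
The $P_j$ and $R_j$ are rational functions that are analytic at $0$ and do not
depend on $\nu$. Also $P_1(0)=P_2(0)=0$. Setting $q=v$ and comparing with
\eqref{edtf}, we find
\[
R_0+\frac{P_0(R_1+\nu R_2)}{1-P_1-\nu P_2}
=\frac{\beta(1-\gamma\nu)zp}{p^2+\nu\theta\gamma z(b+p)}
\]
for three values of $\nu$. After clearing denominators, this is an equation of
degree at most two in $\nu$ over the field $\real(z)$. It therefore holds
identically in $\nu$.

As a function of $\nu$, the right side has a pole at
$\nu_0=-p^2/(\theta\gamma z(b+p))$, because $\nu_0$ is not the constant $1/\gamma$.
The left side must have the same pole. Thus $1-P_1=\nu_0P_2$, $P_0\ne0$ and
$(R_1,R_2)\ne(0,0)$. With $U=1/(1-P_1)$ we obtain
\[
1-P_1-\nu P_2=(1-P_1)(1-\nu/\nu_0)=1/X_\nu .
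\]
There is at most one real $\nu$ for which $R_1+\nu R_2$ vanishes identically, and
we exclude it. For $q=\chi v$,
\begin{equation}\label{closed}
x=\Big[R_0+\frac{\chi P_0X_\nu(R_1+\nu R_2)}{\chi+(1-\chi)X_\nu}\Big]a .
\end{equation}
Under \eqref{gain}, we have $|1-X_\nu|>(1-\delta)^{-1/2}$ on a nonempty open subset
of the unit disc. Choose $z_0$ in this set, away from the zeros and poles of $P_0$,
$X_\nu$ and $R_1+\nu R_2$ and from the poles of $R_0$. Put
$1-\chi=1/(1-X_\nu(z_0))$. Then $|1-\chi|^2<1-\delta$, so $\chi\ne0$. The
denominator in \eqref{closed} equals $1$ at $0$ and vanishes at $z_0$. For $a=1/p$,
the function $x(z)$ therefore has a pole at $z_0$, and its radius of convergence is
less than one.
\end{proof}

\section{Lower bound proofs}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:barrier}}

\begin{lemma}[Width of the suppressed band]\label{lem:barrier}
Let $\delta\le1/2$, $b\le1$ and $g\triangleq\theta\gamma\le1$. Let
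$\Lambda\subset[0,2)$ contain a point $\nu_*\ge1/2$ and a point within $\delta/100$
of each point of $I_b$. Let $U$ be rational with $U(0)=1$, and let
$X_\nu=Up^2/D_\nu$. If \eqref{gain} fails for every $\nu\in\Lambda$, then
$b\sqrt g\le300\delta$.
\end{lemma}
\begin{proof}
For $\nu\in\Lambda$, the function $X_\nu$ is rational and bounded on the open disc.
So it is analytic on the closed disc, where $|X_\nu|\le1+\sqrt2$ and
$\Re X_\nu\ge1-(1-\delta)^{-1/2}\ge-\delta$.

Put $p_0=b\sqrt g/16$, and let $E$ be the set of points of the unit circle with
$p_0/2\le|p|\le p_0$. The map $\omega\mapsto|1-e^{\mathrm i\omega}|$ is
$1$-Lipschitz, so $E$ consists of two arcs of total length at least $p_0$. On the
circle, $p^2=-z|p|^2$ and $\Re p\ge0$. In particular,
\[
|D_\nu|=\big|\,g\nu b-|p|^2+g\nu p\,\big| .
\]
Fix $z\in E$. Then $|p|^2/(gb)\in I_b$, and we choose $\nu\in\Lambda$ within
$\delta/100$ of this number. Using $p_0\le b$, we get
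\[
|D_\nu|\le\frac{gb\delta}{100}+g\Big(\frac b{256}+\frac\delta{100}\Big)p_0
\le gb\Big(\frac\delta{50}+\frac{p_0}{256}\Big),\qquad
|D_{\nu_*}|\ge g\nu_*b-|p|^2\ge0.49\,gb .
\]
The common factor gives $X_{\nu_*}=X_\nu D_\nu/D_{\nu_*}$. Since
$(1+\sqrt2)/0.49<5$, the function $Y=X_{\nu_*}+\delta$ satisfies
\[
|Y|\le t\triangleq1.1\,\delta+p_0/50\qquad\text{on }E .
\]
On the closed disc $\Re Y\ge0$, and $Y(0)=1+\delta$. Hence $\Re\frac{t}{t+Y}$ is
harmonic and nonnegative there. It is at least $1/2$ wherever $|Y|\le t$. The mean
value property yields
\[
\frac12\cdot\frac{p_0}{2\pi}\le\frac{t}{t+1+\delta}\le1.1\,\delta+\frac{p_0}{50}.
\]
Thus $p_0\le18.5\,\delta$, and $b\sqrt g=16p_0\le300\delta$.
\end{proof}

Condition \eqref{toolarge} says that $b\sqrt g>300\delta$. In particular
$b/1024>\delta/100$, so the eigenvalues within $\delta/100$ of $I_b$ are nonzero.
Let $\Lambda$ consist of the nonzero eigenvalues other than the one excluded in
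Lemma~\ref{lem:factor}. The theorem assumes two eigenvalues wherever
Lemma~\ref{lem:barrier} needs one, so that lemma applies. Hence some
$\nu\in\Lambda$ satisfies \eqref{gain}.

Take the compressor from Lemma~\ref{lem:factor}, a unit eigenvector $\psi$ for
$\nu$, and $f_i(x)=\psi_i\Re x$. These costs sum to zero because $\psi\perp\one$.
The input to the mode is $a^k\equiv-\alpha$, so its response is $-\alpha$ times the
sequence in Lemma~\ref{lem:factor}. The modulus of this response is a lower bound
on the disagreement. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\noindent\textbf{Network.}
Let $J=\lfloor N/4\rfloor$. For $j\le J$, let $\psi_j$ have entries $1/\sqrt2$ and
$-1/\sqrt2$ at agents $2j-1$ and $2j$, and zeros elsewhere. Define
\[
I-W=\Delta\Big(I-\tfrac1N\one\one^{\mathsf T}\Big)
+\sum_{j=1}^J(\nu_j-\Delta)\psi_j\psi_j^{\mathsf T}.
\]
The first $\nu_j$ are $1/2$, $1$, and $\lceil1/\delta\rceil$ equally spaced points
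of $I_b$, including its endpoints. Their spacing is at most
$6\delta/1024<\delta/100$. All remaining $\nu_j$ equal $\Delta$. Since
$\lceil1/\delta\rceil+2\le2.5/\delta\le J/2$ and $J\ge N/5$, at least $N/10$ of the
$\nu_j$ equal $\Delta$. All $\nu_j$ lie in $[\Delta,1]$. So $W$ has positive
entries, satisfies Assumption~\ref{as:net}, and has gap $\Delta$. Each $\psi_j$ is
an eigenvector of $I-W$ with eigenvalue $\nu_j$.

Give the first $2J$ agents linear costs with sum zero, and give the others
$f_i=\frac12\|x\|^2$. We call this a \emph{paired instance}. Its average is a
quadratic with curvature in $[1/2,1]$ and minimizer $0$. Thus the P\L\ condition
holds with $\mu=1/2$, and
\begin{equation}\label{visible}
\frac1N\sum_i\|\nabla f(x_i)\|^2\ge\frac1{4N}\sum_j\|\psi_j^{\mathsf T}\x\|^2 .
\end{equation}
The input to each mode $\psi_j$ does not depend on the iterates.

\medskip\noindent\textbf{Small stepsizes.}
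Put $\tau=\alpha\beta$. Take identity compressors, exact gradients, and
$f_i(x)=\frac\lambda2(x-\sqrt{2/\lambda})^2$ for all $i$, with $0<\lambda\le1$. By
\eqref{edtf}, every agent runs gradient descent with step $\tau$. So
$|f'(x_i^k)|^2=2\lambda(1-\tau\lambda)^{2k}$. The choices $\lambda=1$ and
$\lambda=1/(4\tau K)$ give the following bounds on the worst-case error.
\begin{enumerate}[label=(\roman*),nosep]
\item In both classes, it is at least $1/2$ if $\tau\le1/(4K)$.
\item In the nonconvex class, it is at least $1/(8\tau K)$ if $\tau>1/(4K)$.
\item In the P\L\ class, it is at least $2e^{-8\tau K}$ if $\tau\le1/2$.
\end{enumerate}

\medskip\noindent\textbf{Unstable parameters.}
Suppose \eqref{toolarge} holds. Apply Lemma~\ref{lem:barrier} to the set of the
$\nu_j$, without the value excluded in Lemma~\ref{lem:factor}. This gives an index
$j$ and a compressor for which the response $x_*^k$ of mode $\psi_j$ to a unit
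input has $\limsup_k|x_*^k|^{1/k}>1$. Use the paired instance with linear costs
$(\psi_j)_i\Re x$ and exact gradients. It has $\varsigma_0^2=1/N$. For
$\tau>1/(4K)$, \eqref{visible} gives
\[
\cR_K\ge\frac{\alpha^2|x_*^K|^2}{4NK}\ge\frac{|x_*^K|^2}{64\beta^2NK^3}.
\]
This exceeds $1/2$ for infinitely many $K$. Together with (i), it shows that both
transient times are infinite.

\medskip\noindent\textbf{Noise floor.}
We may now assume
\begin{equation}\label{ellsmall}
\ell\triangleq\theta\gamma\Delta\le(300\delta/b)^2\Delta .
\end{equation}
Note also that $\ell\le\Delta\le b/2$. Take identity compressors and the
one-dimensional paired instance whose linear costs are zero. Add independent uniform
$\pm1$ noise to every gradient. By \eqref{edtf} and Lemma~\ref{lem:impulse}, each
mode with $\nu_j=\Delta$ has variance at least $\tau^2(1-\gamma\Delta)^2/(4\ell)$
at all times $k\ge3/\ell$. Hence \eqref{visible} gives, in both classes,
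\begin{equation}\label{floor}
\cR_K\ge\frac{\tau^2}{200\,\ell}\qquad\text{for }K\ge3/\ell .
\end{equation}

\medskip\noindent\textbf{Transient time.}
In either class, suppose that $K_{\rm tr}$ is finite and put
$K=\max\{K_{\rm tr},\lceil3/\ell\rceil\}$. Then the corresponding bound in
\eqref{bench} holds at $K$, and so does \eqref{floor}. Below, implied constants may
depend on $C_0$.

In the nonconvex class, (i), (ii) and \eqref{floor} give
$\cR_K^{\rm nc}\gtrsim(K^2\ell)^{-1/3}$. Comparing with \eqref{bench} yields
$K\gtrsim N^3/\ell^2$.

In the P\L\ class, a stepsize $\tau>1/2$ has error at least $1/800$ by
\eqref{floor}. A stepsize $\tau\le\min\{1/2,\ln(NK)/(16K)\}$ has error at least
$2/\sqrt{NK}$ by (iii). Both values exceed the bound in \eqref{bench} when $N_0$ is
large. All other stepsizes have error at least $\ln^2(NK)/(51200K^2\ell)$ by
\eqref{floor}. So \eqref{bench} forces $K\gtrsim N/\ell$.

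For large $N_0$, both lower bounds on $K$ exceed $\lceil3/\ell\rceil$, and
therefore $K=K_{\rm tr}$. Substituting \eqref{ellsmall} completes the proof. \qed

\section{Nonconvex and P\L\ convergence proof}\label{app:upper}
Here $\beta=\theta=1$ and $\gamma\le1/100$. Put $\ell_0=\gamma\Delta$. Each mode has
$\ell=\gamma\nu\in\{0\}\cup[\ell_0,2\gamma]$. Define
\[
D=\ell+(1-\ell)p^2,\qquad S=\frac{p^2}D,\qquad
\Gamma=\frac{\ell p}D,\qquad M=pSH-1 .
\]
This $D$ equals $D_\nu$, since $z(1+p)=1-p^2$. For $\ell=0$ we have $S=1$ and
$\Gamma=0$. In \eqref{filtered}, $q=s+pHr$ with $s$ as in \eqref{modal}. Therefore
\begin{equation}\label{loop}
q=S(a+pHr),\qquad v=Sa+Mr,\qquad x=(1-\ell)\frac zp\,q .
\end{equation}
We will also use
\begin{equation}\label{pS}
M(0)=0,\qquad pS=p-z(1+p)\Gamma .
\end{equation}

\subsection{Intermediate bounds}

\begin{lemma}[Modal estimates]\label{lem:modal}
Let $0<\ell\le1/50$ and $0\le\epsilon\le\ell/10$. On the circle
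$|z|^2=1+\epsilon$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $|\Gamma|\le2$, $|p\Gamma|\le2\sqrt\ell$ and $|1/D|\le3\ell^{-3/2}$.
\item $|1-t\Gamma|^2\le1-\frac3{16}|\Gamma|^2+5\sqrt\ell$ for $t\in[1/4,3/4]$.
\item $|S|^2\le4+4|\Gamma|^2/\ell$.
\item $|\Im S|\le|\Gamma|(1+|S|)$.
\item The averages of $|\Gamma|^2$ and $|S|^2$ over the circle are at most $3\ell$
and $16$.
\end{enumerate}
\end{lemma}
\begin{proof}
The zeros of $D$ are $z_\pm=1\pm\mathrm i\sqrt{\ell/(1-\ell)}$. They lie outside
the circle, as $|z_\pm|^2=1/(1-\ell)$. Since $2\Re p=|p|^2-\epsilon$, for $p\ne0$
we have
\begin{equation}\label{reinv}
\Re\frac1\Gamma=\frac12\Big(1-\frac\epsilon{|p|^2}\Big)
\Big(1+\frac{(1-\ell)|p|^2}\ell\Big).
\end{equation}
We distinguish two cases.

If $|p|^2\ge\ell/2$, then \eqref{reinv} is at least
$\max\{1/2,\,|p|/(2\sqrt\ell)\}$. This gives the first two bounds in (a). It also
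gives $\Re\Gamma\ge|\Gamma|^2/2$, so $|1-t\Gamma|^2\le1-t(1-t)|\Gamma|^2$, which
implies (b).

If $|p|^2<\ell/2$, then $|D|\ge\ell/2$ and $|\Gamma|\le2|p|\le2\sqrt\ell$. The same
claims follow directly.

The last bound in (a) follows from $\ell/D=1-(1-\ell)S$ and $S=p\Gamma/\ell$. For
(c), if $|p|^2\ge4\ell$ then $|D|\ge|p|^2/2$, and otherwise
$|S|\le2|\Gamma|/\sqrt\ell$. For (d), note that
\[
|\Im S|=\frac{\ell\,|\Im p^2|}{|D|^2}
\le|\Gamma|\,\frac{\big||p|^2-\epsilon\big|}{|D|}.
\]
The last fraction is at most $|S|$ in the first case and at most $1$ in the second.
Finally, by Parseval's identity and Lemma~\ref{lem:impulse}, the average of
$|\Gamma|^2$ is at most $2\ell^2\sum_k[(1+\epsilon)(1-\ell)]^k\le3\ell$. The bound
for $|S|^2$ then follows from (c).
\end{proof}

\begin{proposition}[A stability margin implies convergence]\label{prop}
Let $0<c_0\le1/10$, and suppose that $H$ has no pole in $|z|^2\le1+c_0\ell_0$.
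Suppose also that for $1\le|z|^2\le1+c_0\ell_0$ and all
$\ell\in\{0\}\cup[\ell_0,2\gamma]$,
\begin{equation}\label{margin}
|H|\le\frac1{c_0},\qquad |M|^2\le\frac1{1-\delta}-c_0\Omega,
\qquad\text{where }\Omega\triangleq\gamma+|\Gamma|^2 .
\end{equation}
Under Assumptions~\ref{as:net}--\ref{as:comp}, method \eqref{filtered} then
satisfies \eqref{rate} for $\alpha L\le c\ell_0$. Here $c>0$ and the hidden constant
depend only on $c_0$.
\end{proposition}
\begin{proof}
All iterates have finite second moments, by induction on $k$. Let
$\varrho=(1-\alpha\mu/2)^{-1}$. For small $c$ we have
$1\le\varrho\le1+c_0\ell_0$. As in \cite{cedef}, we use the virtual centroid
$\bar\phi_e^k=\sum_{t<k}\bar a^t$, where $\bar a^t$ is the average of the $a_i^t$.
Fix $T\ge1$ and put
\[
Z_T=\sum_{k<T}\varrho^k,\quad
\mathcal G=\sum_{k<T}\varrho^k\,\Ex\|\nabla f(\bar\phi_e^k)\|^2,\quad
\mathcal D=\frac{L^2}N\sum_{k<T}\varrho^k\,\Ex\|\x^k-\one\otimes\bar\phi_e^k\|^2 .
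\]

\noindent\textbf{Splitting the input.}
Write $\ba=\ba_1+\ba_2+\ba_3$, where
\[
a_{1,i}^k=-\alpha[\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)],\qquad
a_{3,i}^k=-\alpha[\nabla f_i(\bar\phi_e^k)-\nabla f(\bar\phi_e^k)].
\]
Then $a_{2,i}^k=-\alpha[\nabla f_i(x_i^k)-\nabla f_i(\bar\phi_e^k)
+\nabla f(\bar\phi_e^k)]$. Let $\bd^k=\ba_3^k-\ba_3^{k-1}$ with $\ba_3^{-1}=0$. Thus
$\ba_3=\bd/p$, and $\bd$ has no component in the mode $\ell=0$.

Set $\ba_1$, $\ba_2$, $\bd$ and $\br$ to zero from time $T$ on, and extend the other
sequences by \eqref{loop}. By causality, nothing changes before time $T$. For
sequences we use the norm $\|\mathbf u\|^2=\sum_k\varrho^k\|\mathbf u^k\|^2$ and its
inner product. By Parseval's identity, this is the mean square of $\mathbf u(z)$ on
the circle $|z|^2=\varrho$. Functions of $z$ and $\ell$ act on each mode by
multiplication.

We have $\Ex\|\ba_1\|^2\le\alpha^2N\sigma^2Z_T$ and
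$\Ex\|\ba_2\|^2\le2\alpha^2N(\mathcal D+\mathcal G)$. Also
$\|\bd^0\|^2=\alpha^2N\varsigma_0^2$. For $1\le k<T$, smoothness gives
\[
\|\bd^k\|^2\le\alpha^2L^2N\|\bar a^{k-1}\|^2
\le\alpha^2L^2\|\ba_1^{k-1}+\ba_2^{k-1}\|^2 .
\]
Since $\alpha L\le\ell_0$, it follows that
\begin{equation}\label{Q}
Q\triangleq\Ex\Big[\|\ba_1\|^2+\frac{\|\ba_2\|^2}{\ell_0}
+\frac{\|\bd\|^2}{\ell_0^2}\Big]
\lesssim\alpha^2N\Big(\sigma^2Z_T+\frac{\mathcal D+\mathcal G}{\ell_0}
+\frac{\varsigma_0^2}{\ell_0^2}\Big).
\end{equation}

\noindent\textbf{Compression error.}
By \eqref{loop}, $\bv=M\br+\bv_0$ with $\bv_0=S\ba_1+S\ba_2+(\Gamma/\ell)\bd$. The
last term is absent for $\ell=0$. Assumption~\ref{as:comp} gives
$\Ex\|\br\|^2\le(1-\delta)\Ex\|\bv\|^2$. Put $\mathcal E=\Ex\|\Omega^{1/2}\br\|^2$.
Then \eqref{margin} implies
\begin{equation}\label{energy}
c_0\mathcal E\le2\,\Ex\langle M\br,\bv_0\rangle+\Ex\|\bv_0\|^2 .
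\end{equation}
By \eqref{pS}, Lemma~\ref{lem:modal} and $\ell_0<2\gamma$, every mode satisfies
\begin{equation}\label{dom}
|M|\lesssim1,\qquad |\Gamma|^2\le\Omega\le5,\qquad |S|^2\le8\Omega/\ell_0 .
\end{equation}
The $\ba_1^k$ are martingale differences, so Lemma~\ref{lem:modal}(e) gives
$\Ex\|S\ba_1\|^2\le16\,\Ex\|\ba_1\|^2$. Together with \eqref{dom}, this yields
$\Ex\|\bv_0\|^2\lesssim Q$. By \eqref{dom} and the Cauchy--Schwarz inequality,
\[
\big|\Ex\langle M\br,\,S\ba_2+(\Gamma/\ell)\bd\rangle\big|\lesssim\sqrt{\mathcal EQ}.
\]
For the noise term we use causality. Since $SM$ vanishes at $z=0$, the $k$th term of
$SM\br$ is determined before iteration $k$. Hence
$\Ex\langle SM\br,\ba_1\rangle=0$. Write $\bar S$ for the complex conjugate of $S$
on the circle. By Lemma~\ref{lem:modal}(d),
\[
|\Ex\langle M\br,S\ba_1\rangle|
=|\Ex\langle(\bar S-S)M\br,\ba_1\rangle|
\lesssim\Ex\big[\|\Gamma\br\|\,(\|\ba_1\|+\|S\ba_1\|)\big]
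\lesssim\sqrt{\mathcal EQ}.
\]
So \eqref{energy} gives $\mathcal E\lesssim\sqrt{\mathcal EQ}+Q$, and therefore
$\mathcal E\lesssim Q$.

\medskip\noindent\textbf{Deviation from the centroid.}
By \eqref{loop}, the sequence $\x-\one\otimes\bar\phi_e$ equals $zSHr$ in the mode
$\ell=0$. In every other mode it equals
\[
(1-\ell)z\Big[\frac\Gamma\ell(a_1+a_2)+\frac dD+SHr\Big].
\]
Sum the squared norms over the modes. By Lemma~\ref{lem:modal}(e) and martingale
orthogonality, the $a_1$ term contributes at most $3\,\Ex\|\ba_1\|^2/\ell_0$. By
Lemma~\ref{lem:modal}(a), the $a_2$ and $d$ terms contribute at most
$4\,\Ex\|\ba_2\|^2/\ell_0^2$ and $9\,\Ex\|\bd\|^2/\ell_0^3$. By \eqref{dom}, the $r$
term contributes $\cO(\mathcal E/\ell_0)$. Thus $\mathcal D\lesssim L^2Q/(N\ell_0)$,
and \eqref{Q} gives
\begin{equation}\label{Dbound}
\mathcal D\lesssim\frac{\alpha^2L^2\sigma^2}{\ell_0}Z_T
+\frac{\alpha^2L^2}{\ell_0^2}(\mathcal D+\mathcal G)
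+\frac{\alpha^2L^2\varsigma_0^2}{\ell_0^3}.
\end{equation}

\noindent\textbf{Descent.}
Let $\tilde f_k=\Ex f(\bar\phi_e^k)-f^\star$. Smoothness, Assumption~\ref{as:noise},
$\alpha L\le1$ and the identity
$2\langle u,u'\rangle=\|u\|^2+\|u'\|^2-\|u-u'\|^2$ give
\[
\tilde f_{k+1}\le\tilde f_k-\frac\alpha2\Ex\|\nabla f(\bar\phi_e^k)\|^2
+\frac{\alpha L^2}{2N}\Ex\|\x^k-\one\otimes\bar\phi_e^k\|^2
+\frac{\alpha^2L\sigma^2}{2N}.
\]
By Assumption~\ref{as:cost}, half of the negative term suffices to replace
$\tilde f_k$ by $\varrho^{-1}\tilde f_k$. Multiplying by $\varrho^k$ and summing, we
obtain
\[
\mathcal G\le\frac{4\tilde f_0}\alpha+2\mathcal D+\frac{2\alpha L\sigma^2}NZ_T .
\]
Combine this with \eqref{Dbound}. For small $c$, the middle term of \eqref{Dbound}
is absorbed. Its last term is at most $\varsigma_0^2/(\alpha L)$. Let
$\rho_k=\frac1N\sum_i\Ex\|\nabla f(x_i^k)\|^2$. Then for every $T$,
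\begin{equation}\label{master}
\sum_{k<T}\varrho^k\rho_k\le2(\mathcal G+\mathcal D)
\lesssim\frac{F_0}\alpha+\Sigma Z_T,\qquad
\Sigma\triangleq\frac{\alpha L\sigma^2}N+\frac{\alpha^2L^2\sigma^2}{\ell_0}.
\end{equation}

\noindent\textbf{Removing the weights.}
Let $B=\min\{K,\lceil1/(\alpha\mu)\rceil\}$, with $B=K$ if $\mu=0$. Cover $[K,2K)$
by at most $2K/B$ blocks $[t,t+B)$, where $t=K,K+B,\dots$ and $t<2K$. We have
$\varrho^{-t}Z_{t+B}\le\varrho^B\min\{3K,2/(\alpha\mu)\}\lesssim B$. By
\eqref{master} with $T=t+B$, the sum of $\rho_k$ over a block is
$\cO(\varrho^{-t}F_0/\alpha+\Sigma B)$. Either there is one block, or
$\varrho^{-B}\le e^{-1/2}$. In both cases
$\sum_t\varrho^{-t}\lesssim\varrho^{-K}\le e^{-\alpha\mu K/2}$. Summing over the
blocks and dividing by $K$ proves \eqref{rate}.
\end{proof}

\subsection{Construction of the filter}

\begin{lemma}[Filter]\label{lem:filter}
There are absolute constants $C,c_1>0$ such that, for every sufficiently small
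$\kappa>0$, some real rational $H$ of degree $\cO(\log(1/\kappa))$ has the following
properties. It satisfies $H(0)=1$ and has no pole in the disc $|z|^2\le1+\kappa^2$.
On that disc,
\begin{equation}\label{Hprop}
|H|\le C,\qquad |p(H-1)|\le C\kappa,\qquad |H(z)-H(z')|\le C|z-z'|/\kappa .
\end{equation}
Moreover, if $|z|=1$ and $|p|\le c_1\kappa$, then $|H(z)+\frac12|\le\frac14$ and
$|\Im H(z)|\le C\kappa$.
\end{lemma}
\begin{proof}
Fix a smooth, odd, $2\pi$-periodic function
$\Psi(\omega)=\sum_{k\ge1}g_k\sin k\omega$. We require its restriction to $[0,\pi]$
to be nonnegative, nonzero, and compactly supported in $(\pi/2,\pi)$. Smoothness
gives $\sum_kk|g_k|<\infty$. The function $G(\zeta)=\sum_kg_k\zeta^k$ has imaginary
part $\Psi$ on the unit circle. By the identity
$\sum_{j=1}^J\sin((2j-1)\omega)=\sin^2(J\omega)/\sin\omega$ and the
Riemann--Lebesgue lemma,
\[
G(1)-G(-1)=2\sum_{k\text{ odd}}g_k
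=\frac2\pi\int_0^\pi\frac{\Psi(\omega)}{\sin\omega}\,d\omega>0 .
\]
Let $V_m$ be the de la Vall\'ee Poussin density on $[-\pi,\pi]$, proportional to
$\cos^{2m}(\omega/2)$. Its Fourier coefficients $\hat V_m(k)$ lie in $[-1,1]$,
vanish for $k>m$, and tend to $1$ as $m\to\infty$. Put
$G_m(\zeta)=\sum_kg_k\hat V_m(k)\zeta^k$. This is a real polynomial of degree at
most $m$, and $G_m\to G$ uniformly on the closed unit disc. On the unit circle,
$\Im G_m=\Psi*V_m$. Since $\Psi$ vanishes on $[-\pi/2,\pi/2]$, for
$|\omega|\le\pi/4$ we have
\[
|\Im G_m(e^{\mathrm i\omega})|\le\|\Psi\|_\infty\int_{|\omega'|\ge\pi/4}V_m
\le8\|\Psi\|_\infty\Big(\frac{\cos(\pi/8)}{\cos(\pi/16)}\Big)^{2m}.
\]
Choose $m=\Theta(\log(1/\kappa))$ so that the right side is at most $\kappa$. With
$\bar\kappa=1-\kappa$, define
\begin{equation}\label{Hdef}
\zeta(z)=\frac{z-\bar\kappa}{1-\bar\kappa z},\qquad
H(z)=1-\frac32\cdot\frac{G_m(\zeta(z))-G_m(-\bar\kappa)}{G_m(1)-G_m(-\bar\kappa)} .
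\end{equation}
For small $\kappa$, the last denominator is at least $(G(1)-G(-1))/2$, and
$m\kappa\le1$. Also $H(0)=1$ and $H(1)=-1/2$.

On the disc $|z|^2\le1+\kappa^2$ we have $|1-\bar\kappa z|\ge\kappa/2$ and
$|p|\le5|1-\bar\kappa z|$. Furthermore,
\[
|\zeta|^2-1=\frac{(1-\bar\kappa^2)(|z|^2-1)}{|1-\bar\kappa z|^2}\le8\kappa,\qquad
\zeta(z)-\zeta(z')=\frac{(1-\bar\kappa^2)(z-z')}{(1-\bar\kappa z)(1-\bar\kappa z')}.
\]
Hence $|\zeta|\le1+4\kappa$, $|\zeta(z)-\zeta(z')|\le8|z-z'|/\kappa$ and
$|p|\,|\zeta(z)-\zeta(0)|\le20\kappa$. On $|\zeta|\le1+4\kappa$ we have
$|G_m'|\le e^4\sum_kk|g_k|$. These facts prove \eqref{Hprop}.

Finally, $\zeta$ maps the unit circle to itself and fixes $1$. If $|z|=1$ and
$|p|\le c_1\kappa$, then $|\zeta(z)-1|\le8c_1$ and $|H(z)+\frac12|\le Cc_1$. For
small $c_1$ this gives $|\arg\zeta(z)|\le\pi/4$, and the last two claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
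Take the filter \eqref{Hdef}, with $\kappa$ a small absolute multiple of $\delta$.
Let $\gamma\le c_1^2\kappa^2/8$, where we may assume $c_1\le1$. We verify
\eqref{margin} for $1\le|z|^2\le1+\ell_0/10$. All functions have real coefficients,
so it suffices to treat $\Im z\ge0$.

Let $\ell>0$ and $z_\ell=z_+/|z_+|$, where $z_\pm$ are the zeros of $D$. Then
$|z_\ell-z_+|\le\ell$ and $|1-z_\ell|\le2\sqrt\ell\le c_1\kappa$. By
Lemma~\ref{lem:filter}, the number $t=-\Re H(z_\ell)$ lies in $[1/4,3/4]$, and
$|H(z_\ell)+t|\le C\kappa$.

We have $D=(1-\ell)(z-z_+)(z-z_-)$, and $|z-z_-|\ge|p|$ when $\Im z\ge0$. Therefore
$|\Gamma|\,|z-z_+|\le2\ell$, and so $|\Gamma|\,|z-z_\ell|\le4\ell$. The Lipschitz
bound in \eqref{Hprop} now gives
\[
|\Gamma(H+t)|\le4C\ell/\kappa+2C\kappa\lesssim\kappa .
\]
By \eqref{pS},
\[
M=-z(1-t\Gamma)+p(H-1)-z\Gamma(H+t)-zp\Gamma H .
\]
Each of the last three terms is $\cO(\kappa)$, by \eqref{Hprop}, the previous bound
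and Lemma~\ref{lem:modal}(a). Lemma~\ref{lem:modal}(b) then yields
\[
|M|^2\le1-\tfrac3{16}|\Gamma|^2+C'\kappa
\]
with an absolute constant $C'$. The same bound holds for $\ell=0$, where
$M=-z+p(H-1)$. Choose $\kappa\le\delta/(2C')$. Since $1/(1-\delta)\ge1+\delta$,
\[
\frac1{1-\delta}-|M|^2\ge\frac\delta2+\frac3{16}|\Gamma|^2 .
\]
As $\gamma\le\delta$, condition \eqref{margin} holds with an absolute $c_0$.
Proposition~\ref{prop} completes the proof. \qed

\subsection{Stepsize selection and proof of Corollary \ref{cor}}\label{app:step}
In the normalized classes, $F_0\le2$. If $\alpha\le c\gamma\Delta/N$, then $\alpha$
is admissible and the third term of \eqref{rate} is at most the second.

In the nonconvex class, take $\alpha=\sqrt{N/K}$. The condition holds for
$K\gtrsim N^3/(\gamma\Delta)^2$, and \eqref{rate} is then $\cO(1/\sqrt{NK})$.

In the P\L\ class, take $\alpha=4\ln(NK)/K$, so that $e^{-\alpha\mu K/2}=1/(NK)$.
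The condition holds for $K\gtrsim\frac N{\gamma\Delta}\ln\frac N{\gamma\Delta}$, and
\eqref{rate} is then $\cO(\ln(NK)/(NK))$.

Setting $\gamma=c\delta^2$ gives the upper bounds. Optimality is
Theorem~\ref{thm:lower} with $\beta=\theta=1$. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
Let $U=p/(p+\eta z)$. This function has no zero or pole in the open unit disc. In a
mode with $\ell=\gamma\nu$, both methods satisfy
\[
v=P_0a-\Big[\frac{\eta z}p+\frac{\ell z(1+p)}{p^2U}\Big]q .
\]
For \eqref{cedef}, this follows from \eqref{modal} and $pe=z(s-q)$, with
\[
P_0=1/U,\qquad x=(1-\ell)zq/p .
\]
For \eqref{cedas}, it follows from $\phi+q=q/U$, $py=\ell zq/U$ and $px=za-y$, with
\[
P_0=1/p,\qquad x=za/p-\ell zq/(p^2U).
\]
So \eqref{closed} holds for both methods with the same $X=Up^2/D$. If $0<\ell<1$,
the functions $P_0$ and $R_1+\nu R_2$ have no zero or pole in $0<|z|<1$, and $R_0$
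has no pole there. In the variable $t=1/p$,
\[
1/X=(1-\eta+\eta t)(1-\ell+\ell t^2),
\]
and $|z|<1$ corresponds to $\Re t>1/2$. In (a) and (b) we use the mode $\nu=\Delta$,
so $\ell\le1/12$. The cost $f_i$ is $\psi_i$ times the first coordinate of $x$,
where $\psi$ is a unit eigenvector for $\Delta$.

\medskip\noindent\textbf{Part (a).}
We show that $|1-X|\ge2$ at some point of the unit circle. Since
$(1-\delta)^{-1/2}<2$, continuity then gives \eqref{gain}, and the last paragraph
of the proof of Lemma~\ref{lem:factor} gives divergence. On the circle,
$t=\frac12+\mathrm i\omega$ with $\omega$ real, and
\[
1/X=(A+\mathrm i\eta\omega)(B+\mathrm i\ell\omega),\qquad
A=1-\tfrac\eta2,\qquad B=1-\tfrac34\ell-\ell\omega^2 .
\]
Suppose first that $\ell\le\eta/(1+\eta)$. Choose $\omega$ with $B=-\ell A/\eta$.
Then
\[
1/X=-[\eta+\ell(1/\eta-\eta)]\in[-1,0),
\]
so $|1-X|\ge2$. Otherwise $\eta<\ell/(1-\ell)\le1/11$. Choose $\omega$ with $B=0$.
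Then $\omega^2\le1/\ell$, and
\[
0<|1/X|^2\le(1+\eta^2/\ell)\,\ell\le\tfrac1{12}+\tfrac1{121}<\tfrac19 .
\]
Again $|1-X|\ge2$.

\medskip\noindent\textbf{Part (b).}
The sparsifier has conditional mean $\delta v$, and the gradients are constant. So
the expected iterates obey \eqref{closed} with $\chi=\delta$. For $\eta=1$, the
denominator of \eqref{closed} vanishes when
\[
\ell t^3+(1-\ell)t+\frac{1-\delta}\delta=0 .
\]
This cubic has positive derivative on the real line. It is positive at $t=-1$,
because $\delta<1/2$. Its only real root is therefore less than $-1$. The three
roots sum to zero, so the two nonreal roots have real part greater than $1/2$. They
give poles of $\Ex x(z)$ in $0<|z|<1$. Jensen's inequality then shows that the run
diverges.

\medskip\noindent\textbf{Part (c).}
For $\eta=1$, recursion \eqref{cedef} is \eqref{filtered} with $H=1$. By \eqref{pS}
and Lemma~\ref{lem:modal}(a), $|M|\le|z|(1+|\Gamma|+2\sqrt\ell)$. Let
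$c_0\le1/10$, $2\gamma\le c_0^2$ and $1\le|z|^2\le1+c_0\ell_0$, and consider
$\ell\ge\ell_0$. If $|p|^2\ge(1-c_0)\ell$, then \eqref{reinv} gives
$|\Gamma|\le1+\cO(c_0)$. Otherwise $|D|\ge c_0\ell$, and
$|\Gamma|\le\sqrt\ell/c_0\le1$. Hence $|M|^2+c_0\Omega\le4+\cO(c_0)$, and this also
holds for $\ell=0$. Since $1/(1-\delta)>4$, condition \eqref{margin} holds for some
$c_0$ depending only on $\delta$. Proposition~\ref{prop} gives the claim for
\eqref{cedef}.

For \eqref{cedas} with $\eta=1$, the first two identities in \eqref{loop} are
unchanged, and the third becomes $x=(1-\ell)zq/p-zr$. The additional term satisfies
$\Ex\|z\br\|^2\lesssim\mathcal E/\gamma\lesssim\mathcal E/\ell_0$. So \eqref{Dbound}
still holds, and the rest of the proof of Proposition~\ref{prop} applies without
change. \qed

\end{document}
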